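# Near-Minimal Tensor CUR Can Be Exponentially Ill-Conditioned for Every Choice of Slices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust CUR rebuilds a tensor of tubal rank $r$ from a few denoised slices, and it amplifies any error left in them. For a matrix, $r$ well-chosen columns keep the normalized amplification at most $r$. We show that this has no analogue under the T-product. Let $t=r/(s+1)$. For every tube length $n_3\ge2$ and $t\ge6$, we construct a perfectly incoherent tensor of condition number one for which every set of $r+s$ lateral slices has amplification at least $2^{t/5}/4$. For $n_3\in\{2,3\}$, which includes color images, the exponent is optimal up to a constant factor: every perfectly incoherent tensor has $r+s$ slices with amplification $O((1+t)^3e^t)$. In this class, $r$ slices suffice for exactness, while amplification polynomial in $r$ takes $\Theta(r/\log r)$ further slices in the worst case. The upper bound is an existence result, and it fails for $n_3\ge4$. We also determine the order of the exponent in restricted invertibility for two unit-norm tight frames with a common index set.

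**INDEX TERMS** Tensor CUR, T-product, subset selection, lower bounds, restricted invertibility.

## I. INTRODUCTION

Color and hyperspectral images are often compressed by keeping a few of their slices. The tensor robust CUR (TRCUR) method of Salut and Anderson [1] samples horizontal and lateral slices, denoises them by tensor robust PCA [2], and combines them using the T-product [3]. Its analysis rests on the quantity $\beta=\|\mathcal V_{J::}^\dagger\|$, where $\mathcal V$ is the right singular tensor and $J$ indexes the retained lateral slices, out of $n_2$. Theorem 2 of [1] bounds the normalized value $b=\beta\sqrt{|J|/n_2}$ by a constant for a uniformly random $J$.

Compression improves as $|J|$ decreases toward the tubal rank $r$. As printed, that theorem even covers $|J|=r$ for perfectly incoherent tensors. However, the exponent in its failure probability is $r$ times larger than the underlying lemma of Tropp [4] provides. With the correct exponent, the argument needs about $r\log(rn_3)$ slices.

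We ask how much of the claim can be recovered if the slices are chosen optimally. For matrices, the best $r$ columns give $b\le r$. For tensors, one set $J$ has to serve all Fourier frequencies, and two frequencies already change the answer from polynomial to exponential. Our contributions are the following.

1) For every $n_3\ge2$, we construct perfectly incoherent tensors for which all sets of $r+s$ slices have $b$ exponentially large in $r/(s+1)$ (Theorem 1). Changing the reconstruction formula does not remove the instability (Theorem 3).

2) For $n_3\in\{2,3\}$, we prove an upper bound whose exponent matches up to a constant factor (Theorem 2). For incoherence $1\le\mu\le2$ with $\mu r$ an integer, the worst case needs $\mu r$ slices. With $s$ more, the exponent is of order $(2-\mu)r/(s+1)$, apart from a polynomial prefactor.

3) We show that two unit-norm tight frames in dimension $r$ share $r-s$ indices on which both have least singular value $e^{-O(r/(s+1))}$, and that this order is optimal (Theorem 4).

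## II. RELATED WORK

Goreinov et al. [5] showed that $r$ rows of maximal volume in an $n\times r$ orthonormal matrix give $\beta^2\le1+r(n-r)$. Avron and Boutsidis [6] obtained $\beta\le(1+\sqrt{n/m})/(1-\sqrt{r/m})$ with $m>r$ rows. Together, these give $b=O(1+r/(s+1))$ for $m=r+s$. Spielman and Srivastava [7] proved a corresponding polynomial bound for fewer than $r$ vectors. Cai et al. [8] used bounds on $\beta$ to analyze matrix robust CUR.

Under the T-product, Su et al. [9] studied random slice sampling, and Ahmadi-Asl et al. [10] selected slices by empirical interpolation. Akdodshoev et al. [11] bounded the error of $r$ common slices under frequency-alignment and rank-growth assumptions. Kathuria's higher-rank Kadison–Singer theorem [12] can treat all frequencies at once, but it leads to oversampling by an unspecified constant times $\log(2n_3)$. None of these works determines the worst-case conditioning near the minimum number of slices.

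The closest results concern two matroids. Edmonds' intersection theorem [13] already implies that the number of slices in Theorem 2 suffices for exactness, with no control of conditioning. Anari and Oveis Gharan [14], and independently Straszak and Vishnoi [15], proved inequalities that control determinants of common bases. We combine the inequality of [14] with the lower barrier of Batson et al. [16], in the semidefinite form of de Carli Silva et al. [17]. Counting small eigenvalues through a determinant is a device familiar from Lück [18].

Our example is inspired by the regular bipartite graphs of Abért et al. [19], in which an edge lies in an exponentially small fraction of the perfect matchings. It uses signed square roots of matrix entries, as in the estimator of Godsil and Gutman [20]. To our knowledge, the exponential law for the best common subset is new.

## III. PRELIMINARIES

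We follow the tensor notation of [1]. We write $[n]=\{1,\dots,n\}$ and $\mathbb I$ for an identity matrix. For vectors $y,\alpha$ and a set $J$, put $y^\alpha=\prod_jy_j^{\alpha_j}$ and $y^J=\prod_{j\in J}y_j$.

### A. T-PRODUCT AND T-SVD

The DFT along the third mode turns $\mathcal A$ into blocks $\bar A^{(1)},\dots,\bar A^{(n_3)}$. The tensor is real exactly when $\bar A^{(1)}$ is real and $\bar A^{(n_3-k+2)}$ is the conjugate of $\bar A^{(k)}$ for $k\ge2$. Products and pseudo-inverses act blockwise, the transpose acts as the blockwise conjugate transpose, and $\|\mathcal A\|=\max_k\|\bar A^{(k)}\|$.

Throughout, $\mathcal L=\mathcal W*\mathcal S*\mathcal V^T\in\mathbb R^{n_1\times n_2\times n_3}$ is a compact T-SVD in which every Fourier block has rank $r$.

### B. INCOHERENCE

We call $\mathcal V$ *$\mu$-incoherent* if every row of every $\bar V^{(k)}$ has squared norm at most $\mu r/n_2$. This is condition (15) of [1] with $\mu_2=\mu n_3$. The least possible value is $\mu=1$, which we call *perfect* incoherence.

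### C. T-CUR AND AMPLIFICATION

Let $\bar V^{(k)}_J$ consist of the rows of $\bar V^{(k)}$ indexed by $J$. Define

$$\beta(J)=\max_k\frac1{\sigma_r(\bar V_J^{(k)})},\qquad b(J)=\beta(J)\sqrt{\frac{|J|}{n_2}}. \tag{1}$$

Both are infinite if some $\bar V_J^{(k)}$ has rank below $r$. In that case no exact T-CUR decomposition uses $J$.

Otherwise, let $\mathcal C=\mathcal L_{:J:}$, $\mathcal R=\mathcal L_{I::}$ and $\mathcal U=\mathcal R_{:J:}$, where the blocks of $\mathcal R$ have rank $r$. Then $\mathcal U^\dagger*\mathcal R=(\mathcal V_{J::}^T)^\dagger*\mathcal V^T$. If denoising leaves an error $\mathcal N$ in $\mathcal C$, the output of TRCUR has error

$$(\mathcal C+\mathcal N)*\mathcal U^\dagger*\mathcal R-\mathcal L=\mathcal N*(\mathcal V_{J::}^T)^\dagger*\mathcal V^T .$$

Thus $\beta(J)$ is exactly the worst-case amplification of $\mathcal N$. All statements below apply to horizontal slices by transposition.

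### D. OVERLAP

Let $u_j^H$ and $v_j^H$ be the $j$-th rows of $\bar V^{(1)}$ and $\bar V^{(2)}$. Put

$$A_j=u_ju_j^H\oplus v_jv_j^H,\qquad G_J=\sum_{j\in J}A_j .$$

The $2r\times2r$ matrices $A_j$ sum to $\mathbb I$. For $n_3\in\{2,3\}$, conjugate symmetry gives $\beta(J)^{-2}=\lambda_{\min}(G_J)$.

The *overlap* of $\mathcal V$ is $\omega=\sum_j\min(\|u_j\|^2,\|v_j\|^2)\le r$. If $\mathcal V$ is $\mu$-incoherent, then

$$\omega=2r-\sum_j\max(\|u_j\|^2,\|v_j\|^2)\ge(2-\mu)r. \tag{2}$$

### E. REAL STABLE POLYNOMIALS

A real polynomial is *real stable* if it does not vanish when all variables lie in the open upper half-plane. For positive semidefinite $B_j$, the polynomial $\det(\sum_jy_jB_j)$ is real stable or zero. This property is preserved by differentiation, positive scaling of variables, identification of variables, and substitution of real values [21].

We use Theorem 1.1 of [14] in the following form. Let $p=\sum_\nu p_\nu y^\nu$ and $q=\sum_\nu q_\nu y^\nu$ be real stable with nonnegative coefficients. Suppose that $\alpha>0$, and that $p(y)\ge c_1y^\alpha$ and $q(y)\ge c_2y^\alpha$ for all $y>0$, where $c_1,c_2>0$. Then

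$$\sum_\nu\nu!\,p_\nu q_\nu\ \ge\ c_1c_2\prod_j(\alpha_j/e)^{\alpha_j}. \tag{3}$$

## IV. PROPOSED CONSTRUCTION

In our example, one frequency forces $J$ to contain an index from each of several classes. At the other frequencies, the choice within a class changes only the signs in one row of a fixed matrix. We design this matrix to be nearly singular for all signs.

In this section, $0\le w\le r$ and $s\ge0$ are integers, and

$$m=2r-w+s,\qquad a=\frac{w}{s+1}.$$

Perfect incoherence corresponds to $w=r$.

### A. LOWER BOUND FOR EVERY CHOICE OF SLICES

**Theorem 1:** *For every $n_3\ge2$ there is a real $(2-w/r)$-incoherent $\mathcal V$, with overlap $w$ and $n_2=8(2r-w)$, such that $\beta(J)=\infty$ whenever $|J|<2r-w$. If $a\ge6$, then every $J$ with $|J|\le m$ satisfies*

$$\beta(J)\ge\frac{2^{a/5}}{\sqrt2},\qquad b(J)\ge\frac{2^{a/5}}4. \tag{4}$$

For $\ell\ge1$, define a matrix $P_\ell$ with rows and columns indexed by $\{0\}\cup([5]\times[\ell])$. With the convention $(c,\ell+1)=0$, its nonzero entries are

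$$P_\ell\big(0,(c,1)\big)=\tfrac15,\qquad P_\ell\big((c,i),(c,i)\big)=\tfrac45,\qquad P_\ell\big((c,i),(c,i+1)\big)=\tfrac15 .$$

Row $0$ and column $0$ each contain five entries $1/5$. Every other row and column contains one entry $4/5$ and one entry $1/5$. Hence $P_\ell$ is doubly stochastic, of order $5\ell+1$.

**Lemma 1:** *If the entrywise square of a real matrix $T$ is $P_\ell$, then $\sigma_{\min}(T)\le\frac32\,2^{-\ell}$.*

*Proof:* Set $\xi_0=1$. For each $c$ and for $i=\ell,\dots,1$, choose $\xi_{(c,i)}$ so that entry $(c,i)$ of $T\xi$ vanishes. Whatever the signs, $|\xi_{(c,i)}|=\frac12|\xi_{(c,i+1)}|$. The only remaining entry satisfies $|(T\xi)_0|\le\sqrt5\,2^{-\ell}$. Since $\|\xi\|^2\ge1+5/4$, we get $\|T\xi\|/\|\xi\|\le\frac{2\sqrt5}3\,2^{-\ell}<\frac32\,2^{-\ell}$. □

*Proof of Theorem 1:* If $a\ge6$, put $\ell=\lfloor(a-1)/5\rfloor$, so that $(s+1)(5\ell+1)\le w$. Let $P$ be the $w\times w$ direct sum of $s+1$ copies of $P_\ell$ and an identity matrix. If $a<6$, take $P=\mathbb I$.

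Index the lateral slices by $(i,g)\in[2r-w]\times[8]$, and call $i$ the *class* of the index. Let $h_1,\dots,h_5\in\{\pm1\}^8$ be five columns of a Hadamard matrix. For $i\le w$, list the nonzero positions in row $i$ of $P$ as $c_1,\dots,c_d$, where $d\le5$. Define vectors in $\mathbb R^r$ by

$$\sqrt8\,u_{(i,g)}=\begin{cases}e_i,&i\le r,\\0,&i>r,\end{cases}\qquad
\sqrt8\,v_{(i,g)}=\begin{cases}\sum_{f=1}^dh_f(g)\sqrt{P(i,c_f)}\,e_{c_f},&i\le w,\\0,&w<i\le r,\\e_{i-r+w},&i>r.\end{cases}$$

Clearly $\sum_ju_ju_j^T=\mathbb I$. Because the $h_f$ are orthogonal, a class $i\le w$ contributes $\sum_cP(i,c)e_ce_c^T$ to $\sum_jv_jv_j^T$. The columns of $P$ sum to one, so $\sum_jv_jv_j^T=\mathbb I$.

Use the $u_j^T$ as the rows of $\bar V^{(1)}$, and the $v_j^T$ as the rows of every other block. The resulting tensor is real. Each nonzero row has squared norm $1/8=(2r-w)/n_2$, which gives the stated incoherence and overlap.

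Suppose that $\beta(J)<\infty$. The first block forces $J$ to meet every class $i\le r$, and the second forces it to meet every class $i>r$. Hence $|J|\ge2r-w$.

Now suppose also that $a\ge6$ and $|J|\le m$. At most $s$ classes are met more than once. Therefore, for some copy of $P_\ell$, each of its classes is met exactly once. On the coordinates of that copy, the nonzero rows of $\sqrt8\,\bar V_J^{(2)}$ form a matrix $T$ as in Lemma 1. Since $\ell\ge(a-6)/5$,

$$\sqrt8\,\sigma_r(\bar V^{(2)}_J)\le\sigma_{\min}(T)\le4\cdot2^{-a/5}. \tag{5}$$

Together with $|J|/n_2\ge1/8$, this proves (4). □

### B. MATCHING GUARANTEE FOR TUBE LENGTHS TWO AND THREE

**Theorem 2:** *Let $n_3\in\{2,3\}$, let $\mathcal V$ have overlap $\omega\ge w$, and let $m\le n_2$. Then some $J$ with $|J|=m$ satisfies*

$$b(J)\le22\,\frac{m+1}{s+1}\,(1+2a)^2e^{a}. \tag{6}$$

The proof has two stages. We first select $w$ indices that serve both frequencies and bound the number of small eigenvalues they leave. We then raise those eigenvalues with the remaining $m-w$ indices.

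**Lemma 2:** *Let $\hat u_j,\hat v_j\in\mathbb C^r$ be unit vectors, and let $x_j>0$ have integer sum $w\ge1$. Assume that $\sum_jx_j\hat u_j\hat u_j^H\preceq\mathbb I$ and $\sum_jx_j\hat v_j\hat v_j^H\preceq\mathbb I$. Let $\Gamma_J$ and $\Gamma'_J$ be the Gram matrices of the two families restricted to $J$. For any real costs $c_j$, there is $J_0$ with $|J_0|=w$ such that the eigenvalues $\lambda_1,\dots,\lambda_{2w}$ of $\Gamma_{J_0}\oplus\Gamma'_{J_0}$ are positive and*

$$\sum_{i=1}^{2w}(\lambda_i-1-\ln\lambda_i)+\sum_{j\in J_0}c_j\ \le\ 2w+\sum_jx_jc_j. \tag{7}$$

*Proof:* Put $B=\mathbb I-\sum_jx_j\hat u_j\hat u_j^H\succeq0$ and

$$f(y_0,y)=\det\Big(y_0B+\sum_jy_jx_j\hat u_j\hat u_j^H\Big),\qquad p(y)=f(1,y)=\sum_Jp_Jy^J .$$

Both polynomials are real stable. By the Cauchy–Binet formula, $p$ is multilinear with nonnegative coefficients. Expanding $p$ about the all-ones vector gives

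$$\sum_{J'\supseteq J}p_{J'}=x^J\det\Gamma_J .$$

Thus the $p_J$ form a probability distribution with marginals $x_j$, and $p_J\le x^J\det\Gamma_J$. The AM–GM inequality gives $p(y)\ge y^x$ for $y>0$. Define $q$ in the same way from the $\hat v_j$.

Let $\tilde p$ be the homogeneous part of $p$ of degree $w$. For fixed $y>0$, the univariate polynomial $\zeta\mapsto p(\zeta y)$ is real stable and is at least $y^x\zeta^w$ for $\zeta>0$. Applying (3) to it and to $\zeta^w$ gives

$$\tilde p(y)\ge\frac{w^we^{-w}}{w!}\,y^x .$$

Moreover, $\tilde p$ is real stable, since it is nonzero and is a multiple of $\partial_{y_0}^{\,r-w}f(0,y)$.

Put $\theta_j=e^{-c_j}$. Apply (3), with $\alpha=x$, to $q$ and to $\tilde p$ with each $y_j$ replaced by $\theta_jy_j/x_j$. The factors $x^x$ cancel, and we obtain

$$\frac{w^w}{w!}e^{-2w}\theta^x\le\sum_{|J|=w}\frac{\theta^J}{x^J}\,p_Jq_J\le\sum_{|J|=w}x^J\theta^J\det\Gamma_J\det\Gamma_J' .$$

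Since $\sum_{|J|=w}x^J\le w^w/w!$, some $J_0$ has $\theta^{J_0}\det\Gamma_{J_0}\det\Gamma'_{J_0}\ge e^{-2w}\theta^x$. Taking logarithms and using $\sum_i\lambda_i=2w$ gives (7). □

From now on, put $\Lambda=2a+1$. Each term $\lambda-1-\ln\lambda$ in (7) is nonnegative, and it exceeds $\Lambda$ when $\lambda<e^{-\Lambda-1}$. We also note that

$$\frac{2w}\Lambda=(s+1)\Big(1-\frac1\Lambda\Big). \tag{8}$$

**Lemma 3:** *Let $\omega\ge w$, $\eta=(s+1)/(4\Lambda n_2)$ and $\tau=\eta e^{-\Lambda-1}$. There is $J_0$ with $|J_0|=w$ such that at least $2w-(s+1)(1-\frac1{2\Lambda})$ eigenvalues of $G_{J_0}$ are at least $\tau$.*

*Proof:* For $w=0$, take $J_0=\emptyset$. Otherwise put $x_j=(w/\omega)\min(\|u_j\|^2,\|v_j\|^2)$ and discard the indices with $x_j=0$. Lemma 2 applies to the normalized vectors $\hat u_j,\hat v_j$. Let $Z=\{j:x_j<\eta\}$, and use the cost $2\Lambda$ on $Z$ and zero elsewhere. If $d$ of the $\lambda_i$ are below $e^{-\Lambda-1}$, then (7) and (8) give

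$$d+2|J_0\cap Z|\le\frac{2w}\Lambda+2\eta n_2=(s+1)\Big(1-\frac1{2\Lambda}\Big).$$

The matrix $\sum_{j\in J_0}\hat u_j\hat u_j^H\oplus\hat v_j\hat v_j^H$ has $2w-d$ eigenvalues that are at least $e^{-\Lambda-1}$. Deleting the terms with $j\in Z$ is a change of rank at most $2|J_0\cap Z|$, so it lowers this count by at most that number. Finally, $G_{J_0}$ dominates $\eta$ times the remaining sum. □

The next lemma adapts the barrier argument of [16], [17]. It starts from a given set and never repeats an index.

**Lemma 4:** *Let $A_1,\dots,A_n\succeq0$ be any matrices of order $D\le2n$ that sum to $\mathbb I$, and write $G_J=\sum_{j\in J}A_j$. Let $J_0\subseteq[n]$, let $0\le N\le n-|J_0|$ be an integer, and let $0<Q<N+1$ and $K\ge8n$. Suppose that, after at most $Q$ eigenvalues of $G_{J_0}$ are deleted, the others are positive and their reciprocals sum to at most $K$. Then some $J\supseteq J_0$ with $|J|=|J_0|+N$ satisfies*

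$$\lambda_{\min}(G_J)\ge\min\Big\{\frac14,\ \frac{(\sqrt{N+1}-\sqrt Q)^2}{K+2n}\Big\}. \tag{9}$$

*Proof:* Put

$$\rho=\frac{(K+2n)\sqrt Q}{\sqrt{N+1}-\sqrt Q},\qquad\Phi=K+\rho,\qquad\delta=\frac1{\Phi+2n}.$$

Let $z(J)$ be the unique $z<\lambda_{\min}(G_J)$ with $\operatorname{tr}(G_J-z\mathbb I)^{-1}=\Phi$. Then

$$\lambda_{\min}(G_J)\ge z(J)+1/\Phi>z(J)+\delta .$$

The hypothesis gives $\operatorname{tr}(G_{J_0}+(Q/\rho)\mathbb I)^{-1}\le\rho+K$, so $z(J_0)\ge-Q/\rho$.

If at any stage $z(J)+\delta>1/4$, we complete $J$ arbitrarily. Otherwise we claim that adding some $j\notin J$ raises $z$ by at least $\delta$.

Write $z=z(J)$, $X=G_J-z\mathbb I$ and $Y=X-\delta\mathbb I\succ0$. Put

$$\Delta=\operatorname{tr}Y^{-1}-\Phi=\delta\operatorname{tr}(X^{-1}Y^{-1}),\qquad F(A)=\frac{\operatorname{tr}(Y^{-2}A)}\Delta-\operatorname{tr}(Y^{-1}A).$$

For $A\succeq0$, the Woodbury identity gives

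$$\operatorname{tr}(Y+A)^{-1}\le\operatorname{tr}Y^{-1}-\frac{\operatorname{tr}(Y^{-2}A)}{1+\operatorname{tr}(Y^{-1}A)} .$$

The right side is at most $\Phi$ when $F(A)\ge1$. It therefore suffices to find $j\notin J$ with $F(A_j)\ge1$.

The matrices $X$ and $Y$ commute, and Cauchy–Schwarz gives $(\Delta/\delta)^2\le\Phi\operatorname{tr}(X^{-1}Y^{-2})$. Since $\delta\Phi\le1$,

$$\operatorname{tr}Y^{-2}=\frac\Delta\delta+\delta\operatorname{tr}(X^{-1}Y^{-2})\ge\frac\Delta\delta+\Delta^2 .$$

Hence $F(\mathbb I)\ge1/\delta-\Phi=2n$. Next, Chebyshev's sum inequality gives $\Delta\ge\delta\Phi\operatorname{tr}(Y^{-1})/D$, so

$$F(Y)\le\frac D{\delta\Phi}-D=\frac{2nD}\Phi\le\frac n2 .$$

Consequently,

$$\sum_{j\notin J}F(A_j)=F(\mathbb I-G_J)=(1-z-\delta)F(\mathbb I)-F(Y)\ge\frac34\cdot2n-\frac n2=n .$$

The sum has at most $n$ terms, which proves the claim. After $N$ steps,

$$\lambda_{\min}(G_J)\ge(N+1)\delta-\frac Q\rho=\frac{(\sqrt{N+1}-\sqrt Q)^2}{K+2n}.\qquad\square$$

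*Proof of Theorem 2:* Take $J_0$ from Lemma 3. We apply Lemma 4 with $n=n_2$, $D=2r$ and

$$N=2(r-w)+s,\qquad Q=N+1-\frac{s+1}{2\Lambda},\qquad K=4\Lambda^2e^{\Lambda+1}n-2n\ge8n .$$

By Lemma 3, at most $Q$ eigenvalues of $G_{J_0}$ are below $\tau$. Since $G_{J_0}$ has rank at most $2w$, the reciprocals of the others sum to at most

$$2w/\tau=4\Lambda(\Lambda-1)e^{\Lambda+1}n\le K .$$

We obtain a set $J$ of size $w+N=m$ that satisfies (9). If $\lambda_{\min}(G_J)\ge1/4$, then $b(J)\le2$. Otherwise, use $\sqrt{N+1}-\sqrt Q\ge(s+1)/(4\Lambda\sqrt{N+1})$ to get

$$b(J)^2=\frac m{n\,\lambda_{\min}(G_J)}\le64\Lambda^4e^{2a+2}\,\frac{m(N+1)}{(s+1)^2}.$$

Since $N\le m$ and $8e<22$, this proves (6). □

## V. RESULTS

### A. NUMBER OF SLICES

Let $\mathsf B(m)$ be the supremum of $\min_{|J|=m}b(J)$ over all $\mu$-incoherent $\mathcal V$ with given $r$ and $n_3$, and with $n_2\ge m$.

**Corollary 1:** *Let $n_3\in\{2,3\}$ and $1\le\mu\le2$, with $\mu r$ an integer. Then $\mathsf B(m)=\infty$ for $m<\mu r$. With $t=r/(s+1)$ and $a=(2-\mu)t$,*

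$$\tfrac14\,2^{a/5}\ \le\ \mathsf B(\mu r+s)\ \le\ 22(1+\mu t)(1+2a)^2e^{a},$$

*where the lower bound assumes $a\ge6$. In particular, for fixed $\mu<2$ and $c>0$, the least $s$ with $\mathsf B(\mu r+s)\le r^c$ is $\Theta(r/\log r)$.*

*Proof:* Apply Theorems 1 and 2 with $w=(2-\mu)r$, using (2). For the last statement, the lower bound forces $a=O(\log r)$. Conversely, $a\le\frac c2\ln r$ makes the upper bound at most $r^c$ for large $r$. □

The restriction on $n_3$ cannot be dropped, as the standard counterexample for three matroids shows. Four indices can be split into two pairs in three ways. For each splitting, assign $e_1/\sqrt2$ to one pair and $e_2/\sqrt2$ to the other. A set that spans $\mathbb R^2$ in all three systems needs three indices.

When $n_3\ge4$, the three systems can be placed at mutually nonconjugate frequencies. Take the direct sum of $\lfloor r/2\rfloor$ copies, adding one coordinate shared by two further indices if $r$ is odd. The result is perfectly incoherent and needs $\lfloor3r/2\rfloor$ slices. Table 1 compares the three regimes.

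**TABLE 1.** Worst case under perfect incoherence, with $t=r/(s+1)\ge6$.

| Tube length | Slices needed for exactness | $\mathsf B(r+s)$ |
|---|---|---|
| $n_3=1$ | $r$ | $O(t)$ [5], [6] |
| $n_3=2,3$ | $r$ | between $2^{t/5}/4$ and $O(t^3e^t)$ |
| $n_3\ge4$ | at least $\lfloor3r/2\rfloor$ | $\infty$ |

### B. OTHER RECONSTRUCTION METHODS

The instability does not come from the formula $\mathcal C*\mathcal U^\dagger*\mathcal R$.

**Theorem 3:** *Let $n_3\ge2$, $t=r/(s+1)\ge6$ and $\varepsilon=\sqrt2\cdot2^{-t/5}$. Let $n_2=8r$, and let $n_1\ge4r$ be a multiple of $r$.*

*(a) There is a tensor $\mathcal L$ of tubal rank $r$ and condition number one, with perfectly incoherent factors, that has the following property. For all $|I|\le n_1/2$ and $|J|\le r+s$, some $\mathcal L'$ satisfies*

$$\mathcal L'_{I::}=\mathcal L_{I::},\qquad\|\mathcal L'_{:J:}-\mathcal L_{:J:}\|\le\varepsilon,\qquad\|\mathcal L'-\mathcal L\|=1 .$$

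*Here $\mathcal L'$ has tubal rank $r$, condition number at most $\sqrt2$, and $9$-incoherent factors.*

*(b) There is $\mathcal X\in\mathbb R^{n_2\times n_2\times n_3}$ of norm one, at distance $\varepsilon$ from a perfectly incoherent tensor of tubal rank $r$, such that $\|\mathcal X-\mathcal X_{:J:}*\mathcal Y\|\ge1/2$ for all $|J|\le r+s$ and all $\mathcal Y$.*

*Proof:* Take $\mathcal V$ from Theorem 1 with $w=r$. For each $J$, one of its two distinct real Fourier blocks, say $V$, has a real unit vector $\xi$ with $\|V_J\xi\|\le\varepsilon$.

(a) Split $[n_1]$ into $r$ equal groups. Let $W$ be an orthonormal basis of the vectors that are constant on each group, and put $\bar L^{(k)}=W(\bar V^{(k)})^T$.

Within each group, pair up the rows outside $I$, leaving at most one unpaired. At least $n_1/2-r\ge n_1/4$ rows are paired. Giving opposite signs to the rows of each pair produces a unit vector $h$ with $h_I=0$, $W^Th=0$ and $\|h\|_\infty\le2/\sqrt{n_1}$.

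Define $\mathcal L'$ by replacing $W$ with $W'=W+h\xi^T$ at every frequency whose block is $V$. There the difference is $h(V\xi)^T$, which gives the three relations. Moreover, $W'^TW'=\mathbb I+\xi\xi^T$, and each row of $W'$ has norm at most $3\sqrt{r/n_1}$. These facts give the condition number and the incoherence.

(b) Let $\Pi_k$ be the orthogonal projection onto the range of $\bar V^{(k)}$, and put $\bar X^{(k)}=\Pi_k+\varepsilon(\mathbb I-\Pi_k)$. Then $\|\mathcal X-\mathcal V*\mathcal V^T\|=\varepsilon$.

Work at a frequency whose block is $V$, and drop the index $k$. Let $y$ be $V\xi$ with its entries in $J$ set to zero. Then $1\ge\|y\|^2\ge1-\varepsilon^2\ge1/2$ and $\|(\mathbb I-\Pi)y\|\le\varepsilon$. Hence $z=\bar X^{-1}y$ has $\|z\|^2\le2$. Since $z^T\bar X_{:J}=y_J^T=0$, we have $z^T(\bar X-\bar X_{:J}\bar Y)=y^T$. The error is at least $\|y\|/\|z\|\ge1/2$. □

By (a), the sampled slices of $\mathcal L$ are also $\varepsilon$-perturbed slices of $\mathcal L'$. Any deterministic method within these budgets, even one that picks its slices adaptively, therefore errs by at least $1/2$ on one of the two tensors.

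The joint incoherence condition (16) of [1] does not exclude $\mathcal L$. Take $W$ to be the matrix of normalized group indicators times an orthogonal DCT matrix, so that its entries are at most $\sqrt{2/n_1}$ in modulus. Each row of $\bar V^{(k)}$ has at most five nonzero entries, so $\|\mathcal W*\mathcal V^T\|_\infty\le\sqrt{10r/(n_1n_2)}$. For $n_3\le3$, the tensor $\mathcal L$ thus meets all three incoherence conditions of [1] with absolute constants.

### C. RESTRICTED INVERTIBILITY FOR TWO FRAMES

Unit vectors $\hat u_1,\dots,\hat u_n\in\mathbb C^r$ form a *tight frame* if $\sum_j\hat u_j\hat u_j^H=(n/r)\mathbb I$. One such frame contains $r-s$ vectors whose matrix has least singular value at least $s/(2r)$ [7]. For two frames, the dependence becomes exponential.

**Theorem 4:** *Let $0\le s<r$ and $t=r/(s+1)$. Any two unit-norm tight frames of $\mathbb C^r$ on the same index set have a common subset of $r-s$ indices on which both have least singular value at least*

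$$\frac{e^{-t}}{7(1+2t)^{3/2}} .$$

*If $t\ge6$, there are two such real frames for which, on every subset of $r-s$ indices, one of the two least singular values is at most $4\cdot2^{-t/5}$.*

*Proof:* Apply Lemma 2 with equal weights, $w=r$ and zero costs. Put $\Gamma=\Gamma_{J_0}\oplus\Gamma'_{J_0}$ and $\Lambda=2t+1\ge3$. By (7) and (8), at most $Q=(s+1)(1-1/\Lambda)$ eigenvalues of $\Gamma$ are below $e^{-\Lambda-1}$.

For $j\in J_0$, let $E_j$ project onto the two coordinates belonging to $j$. With $\Xi=(\mathbb I+\Gamma)^{-1/2}$, the $r+1$ matrices $\Xi\Gamma\Xi$ and $\Xi E_j\Xi$ sum to $\mathbb I$. Apart from at most $Q$ exceptions, the eigenvalues of $\Xi\Gamma\Xi$ have reciprocals at most $1+e^{\Lambda+1}$.

Lemma 4 therefore applies, starting from $\Xi\Gamma\Xi$, with $N=s$ and $K=3re^{\Lambda+1}-2(r+1)$. It gives $S\subseteq J_0$ with $|S|=s$ and

$$\Gamma+\sum_{j\in S}E_j\succeq c\,(\mathbb I+\Gamma)\succeq c\,\mathbb I,\qquad c=\frac{s+1}{12r\Lambda^2e^{\Lambda+1}}\ge\frac{e^{-2t}}{49\Lambda^3}.$$

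Restricting to the coordinates of $J_0\setminus S$ proves the first claim.

For the second, take the frames of Theorem 1 with $w=r$, scaled by $\sqrt8$. A subset that meets a class twice repeats a vector of the first frame. Otherwise it misses exactly $s$ classes, so it meets every class of some copy of $P_\ell$ exactly once. The corresponding vectors of the second frame form a square matrix $T$, padded with zeros, and $\sigma_{\min}(T)\le4\cdot2^{-t/5}$ as in (5). □

## VI. CONCLUSION

For every $n_3\ge2$, no rule for selecting slices can keep the amplification of TRCUR bounded in the worst case as $|J|/r$ approaches one, even under perfect incoherence. For perfectly incoherent tensors with $n_3\in\{2,3\}$, the best possible amplification with $r+s$ slices grows as $\exp(\Theta(r/(s+1)))$ in the worst case.

Two questions remain open. The constant in the exponent lies between $(\ln2)/5$ and $1$, and we do not know its value. Also, Theorem 2 assumes that $\mathcal V$ is known, and we do not give a polynomial-time method for finding the set in Lemma 2.
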